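# Crossover Gives a Polynomial ε-Optimal Stopping Time When Fitness Follows Distance up to a Relative Error c/√L

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fitness function on binary strings of length $L$ is called $\eta$-related if it prefers the closer of two strings whenever their Hamming distances from the optimum differ by a factor greater than $1+\eta$. It may be arbitrary otherwise. This article considers an elitist genetic algorithm with linear ranking selection (of fixed pressure strictly between 1 and 2), uniform crossover, a decreasing mutation probability and a large polynomial population. If $\eta\le c/\sqrt L$ for a small constant $c$, the algorithm is shown to find the exact optimum of every $\eta$-related function, from any initial population, with probability at least $1-\epsilon$ in polynomially many evaluations. Without crossover, a generational elitist algorithm needs $\exp(\Omega(\eta L))$ evaluations in the worst case, whatever its population size, fitness-based selection rule and mutation schedule. Every algorithm needs $\exp(\Omega(\eta^2L))$ evaluations in the worst case. Crossover therefore raises the tolerable error from $O(\ln L/L)$ to within a factor $O(\sqrt{\ln L})$ of the best possible.

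## 1. Introduction

A genetic algorithm (GA) maintains a population of $M$ binary strings of length $L$ and renews it by selection, crossover and mutation. In the elitist model (EGA) [2], the best string found is never lost, and with a fixed mutation probability in $(0,1)$ the optimum is eventually reached [3, 4]. A user also needs to know when the run may be stopped.

Murthy, Bhandari and Pal [1] formalized this question through the $\epsilon$-optimal stopping time, and gave two bounds. Their pessimistic bound holds for all fitness functions and, like those of [5, 6], does not improve on exhaustive search. Their optimistic bound assumes that the strings within a certain distance of the optimum are fitter than all others, and that the initial population already contains such a string. Both bounds come from mutation alone. They asked what happens when the assumption fails and what selection and crossover contribute, and they suggested varying the mutation probability. A later criterion uses the variance of the observed best values [7].

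Agreement between fitness and distance is a traditional explanation for the success of GAs [8]. When the agreement is exact, however, mutation and elitism suffice [9]. The case of interest is that of approximate agreement, where the landscape may contain wide plateaus and valleys.

Several lines of work bear on this case. Level-based analysis gives polynomial bounds for GAs when single offspring have a sufficient chance of improving the fitness level [10]. Crossover gives provable, even exponential, gains on particular functions [11, 12, 13]. The Hurdle functions model a regular sequence of valleys along a slope [14, 15]. A paired-crossover algorithm [16] and the compact GA [17] tolerate strong independent random noise. The compact GA also finds approximate solutions when such noise is frozen into the landscape [18]. These last three results are the closest to ours, but they depend on the errors averaging out. We know of no polynomial bound for a GA with two-parent crossover under worst-case errors of the size treated here.

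In this paper, the fitness function only has to order two strings correctly when their distances from the optimum differ by a factor greater than $1+\eta$. For $\eta\le c/\sqrt L$, a polynomial $\epsilon$-optimal stopping time is derived for an EGA with linear ranking selection, uniform crossover, a decreasing mutation probability and $M$ of order $L^8\ln(L/\epsilon)$ (Theorem 2). At $\eta=c/\sqrt L$, every mutation-only generational EGA with fitness-based selection needs $\exp(\Omega(\sqrt L))$ evaluations on some function of the class (Theorem 3). No algorithm is polynomial on the class when $\eta$ is of larger order than $\sqrt{\ln L/L}$ (Theorem 4).

Two classical ideas guide the proof. The response to selection is proportional to the spread of the population [19], and free recombination halves the correlations that selection creates [20]. Such arguments often assume that the bits are independent, as does the rigorous analysis in [21]. Here the population is finite, the selection pressure is constant, and independence is not assumed. Its place is taken by a bound on the regression of any linear function of the bits on the distance from the optimum (Lemma 6).

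Section 2 describes the functions and the algorithm, and Section 3 studies the population. Section 4 derives the stopping time, and Section 5 gives the lower bounds.

## 2. The Fitness Functions and the Algorithm

### 2.1. Strings and fitness functions

Let $fit:\{0,1\}^L\to(0,\infty)$, with $L\ge2$, be the function to be maximized. Let $D$ denote the Hamming distance, and let $0\le\eta\le1$.

**Definition 1.** The function $fit$ is *$\eta$-related* if there is a string $S^*$ such that
$$(1+\eta)D(x,S^*)<D(y,S^*)\ \Longrightarrow\ fit(x)>fit(y).$$

Then $S^*$ is the unique optimum. For $\eta=0$, this is the optimistic assumption of [1] imposed at every radius.

**Example 1.** The function $fit(x)=2L-(1+e(x))D(x,S^*)$ is $\eta$-related for any errors $e(x)\in[-\eta/3,\eta/3]$. For $\eta=c/\sqrt L$, the errors can be arranged to form a succession of valleys of width $\Theta(\sqrt L)$, each surrounding the optimum.

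The operators below treat the two bit values alike. Except in Theorem 4, we therefore take $S^*=00\dots0$ and write $|x|=D(x,S^*)$.

### 2.2. Genetic operators

Fix $0<s<1$ and an even $M$. Iteration $t=0,1,\dots$ turns the population $Q_t$ into $Q_{t+1}$ as follows.

**EGA:**

1. *Selection.* Choose $M$ parents independently. For each, draw two members of $Q_t$ uniformly with replacement, and take the fitter with probability $(1+s)/2$ and the other one otherwise. A fair coin decides ties.
2. *Crossover.* Pair consecutive parents. With probability $p_t$ a pair undergoes uniform crossover, in which the two bits at each position are exchanged independently with probability $1/2$.
3. *Mutation.* Flip each bit of each child independently with probability $q_t$.
4. *Elitism.* If all children are less fit than a best string of $Q_t$, let that string replace a worst child. Ties are broken by position.

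Let $\mu$ be the empirical distribution of $Q_t$. A parent has the distribution
$$\nu(x)=(1+s\rho(x))\mu(x),\qquad \rho(x)=\sum_y\mu(y)\operatorname{sgn}(fit(x)-fit(y))\in[-1,1].\tag{1}$$
This is linear ranking selection with pressure $1+s$.

### 2.3. Genetic parameters

We take $p_t=1$ for $t<L$, and afterwards $p_t=p$ for any fixed $p\in[0,1]$. In particular, crossover may be applied throughout. For $0<\epsilon<1$, the other parameters are
$$q_t=\max\Big\{\frac2{t+4},\frac1L\Big\},\qquad M\ge32L^8\ln(L/\epsilon).\tag{2}$$
This hyperbolic schedule is of the form proposed by Bäck and Schütz [22]. It starts at the pessimistic value $1/2$ of [1] and ends at the optimistic value $1/L$. No parameter depends on the fitness function or on $\eta$.

## 3. Evolution of the Population

Throughout Sections 3 and 4.2, $fit$ is $\eta$-related and $L$ exceeds a constant depending only on $s$. The letters $C$ and $c$ denote positive constants that depend only on $s$ and may change from line to line.

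We follow the first $T=\lfloor L^{3/4}\rfloor$ iterations. For $t\le T$ we have $p_t=1$, $q_t=2/(t+4)$ and $q_tL\ge L^{1/4}$.

### 3.1. Model of an iteration

Fix $t$ and write $q=q_t$. Besides $\mu$ and $\nu$, let $\lambda$ be the distribution of a mutated child given $Q_t$, and let $\mu'$ be the empirical distribution of $Q_{t+1}$.

Write $\|\cdot\|_r$ for the $L^r$ norm of a random variable, $|\cdot|_r$ for the $\ell^r$ norm of a vector, and $\mathbf 1$ for the all-ones vector. For a random string $x$ and $v\in\mathbb R^L$, put
$$u_i=\Pr(x_i=1),\qquad h_i=u_i(1-u_i),$$
$$\sigma^2=\sum_ih_i,\qquad B=\sum_iu_i^2,\qquad \bar D=E|x|=\sigma^2+B,$$
$$X_v=\langle v,x-u\rangle,\qquad G(v)=\big\|E[X_v\mid |x|]\big\|_2,\qquad n(v)=\Big(\sum_iv_i^2h_i+A^2|v|_\infty^2\Big)^{1/2}.$$
The constant $A\ge1$ is fixed in Lemma 2. Note that $n(v)$ is nondecreasing in each $|v_i|$. Unmarked quantities refer to $\mu$. Those for $\nu$, $\lambda$ and $\mu'$ carry a superscript $\nu$, a superscript $\lambda$ and a prime, respectively.

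Let $x,y$ be independent parents and $z$ their mutated child. Put
$$\Delta=\{i:x_i\ne y_i\},\qquad d=|\Delta|,\qquad v(\Delta)=\sum_{i\in\Delta}v_i.$$
Given $x,y$, the bits of $z$ are independent, and those in $\Delta$ are fair. Direct calculation gives
$$u_i^\lambda=u_i^\nu+q(1-2u_i^\nu),\qquad h_i^\lambda=h_i^\nu+q(1-q)(1-4h_i^\nu),\tag{3}$$
$$X_v^\lambda(z)=(1-2q)Y+\xi,\tag{4}$$
where $Y=\frac12(X_v^\nu(x)+X_v^\nu(y))$ and $\xi=\sum_iv_i(z_i-E[z_i\mid x,y])$. It also gives
$$v(\Delta)-2\langle v,h^\nu\rangle=\sum_iv_i(1-2y_i)(x_i-u_i^\nu)+\sum_iv_i(1-2u_i^\nu)(y_i-u_i^\nu).\tag{5}$$

We use Hoeffding's inequality [23]: the average of $k$ independent variables in $[0,1]$ deviates from its mean by at least $\delta$ with probability at most $2e^{-2k\delta^2}$.

**Lemma 1.** *With probability at least $1-\epsilon/2$, the following hold for all $0\le t<T$. The values of $u_i$, $h_i$ and $\Pr(|x|=k)$ under $\mu'$ and under $\lambda$ differ by at most $L^{-4}$. For all $v$ with $|v|_\infty\le1$,*
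$$\|X_v'\|_r\le\|X_v^\lambda\|_r+3\quad(r=2,4),\qquad G'(v)\le G^\lambda(v)+3/\sqrt L.$$

**Proof:**
Consider the products of one to four bits, the indicators of $\{|x|=k\}$, and the products of these indicators with one bit. There are at most $2L^4$ such functions.

Given $Q_t$, the $M/2$ pairs of children are independent. Elitism changes an average by at most $1/M\le L^{-4}/2$. Hence all these functions have means under $\mu'$ and $\lambda$ within $L^{-4}$, for all $t<T$, except with probability at most $4L^5e^{-M/(4L^8)}\le\epsilon/2$. This proves the first assertion.

The coefficients of the polynomial $\langle v,x-u^\lambda\rangle^r$ have total absolute value at most $(2L)^r$. Its mean therefore changes by at most $2^r$. Recentring at $u'$ changes the norm by at most $L^{-3}$. This proves the moment bounds.

Finally, $G(v)^2=\sum_ka_k^2/\pi_k-(\sum_ka_k)^2$, where $\pi_k=\Pr(|x|=k)$, $a_k=E[\langle v,x\rangle;\,|x|=k]$ and $0/0=0$. On the convex cone $|a|\le L\pi$, the partial derivatives of $a^2/\pi$ are bounded by $2L$ and $L^2$. Each $a_k$, and also their sum, changes by at most $L^{-3}$. So $G(v)^2$ changes by at most $(3(L+1)+2)L^{-2}\le9/L$. □

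For the rest of this section and in Section 4.2, we assume that the event of Lemma 1 occurs. All estimates then hold for the realized sequence of populations.

### 3.2. Moments and diversity

Put $\kappa=\sqrt{(1+s)/2}<1$, and fix $\gamma\in(0,1)$ with $\kappa(1+\gamma)^3<1$.

**Lemma 2.** *There are constants $\alpha,\beta,A$, depending only on $s$, such that for $1\le t\le T$ and all $v$,*
$$\|X_v\|_2\le\alpha\,n(v),\qquad \|X_v\|_4\le\beta\,n(v).$$
*Moreover, for $1\le t<T$ we have $n(v)\le(1+\gamma)n'(v)$ and*
$$|\langle v,h^\nu-h\rangle|\le\alpha n(v),\qquad\|X_v^\nu\|_4\le Cn(v),\qquad\|v(\Delta)-2\langle v,h\rangle\|_4\le Cn(v).\tag{6}$$

**Proof:**
Set
$$\alpha=\frac5{1-\kappa(1+\gamma)},\qquad\beta=\frac{6\alpha+7}{1-\kappa(1+\gamma)}.$$
Choose $A\ge\alpha$ so large that $(1-\alpha/A)(1-A^{-2})\ge(1+\gamma)^{-2}$.

By homogeneity let $|v|_\infty=1$, and omit the argument $v$ of $n$. Lemma 1 gives $(n')^2\ge(1-A^{-2})(n^\lambda)^2$, so $n^\lambda\le2n'$.

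Since $q_0=1/2$, the first $\lambda$ is uniform. For it, $\|X_v^\lambda\|_2\le n^\lambda$ and $\|X_v^\lambda\|_4\le3^{1/4}n^\lambda$. The two moment bounds at $t=1$ follow from Lemma 1.

Suppose that they hold at $t$. By (1), $|E_\nu X_v|\le\|X_v\|_2\le\alpha n$, and
$$\|X_v^\nu\|_2\le\sqrt{1+s}\,\alpha n,\qquad\|X_v^\nu\|_4\le(2^{1/4}\beta+\alpha)n.$$
Also $\langle v,h^\nu-h\rangle=E_\nu X_a$, where $a_i=v_i(1-u_i-u_i^\nu)$ satisfies $|a_i|\le|v_i|$. This proves the first two bounds in (6). The third follows from (5), after conditioning on $y$ in the first sum.

Apply the first bound in (6) to the vector $(v_i^2)$. With (3), it gives
$$(n^\lambda)^2\ge(n^\nu)^2\ge n^2-\alpha n\ge(1-\alpha/A)n^2.$$
Hence $n\le(1+\gamma)n'$.

In (4), independence of the parents gives $\|Y\|_2\le\kappa\alpha n$ and $EY^4=\frac18\|X_v^\nu\|_4^4+\frac38\|X_v^\nu\|_2^4$. Therefore
$$\|Y\|_4\le(\beta/\sqrt2+3\alpha)n\le(\kappa\beta+3\alpha)n.$$

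The conditional variance of $\xi$ is
$$W=q(1-q)|v|_2^2+\tfrac14(1-2q)^2\sum_{i\in\Delta}v_i^2.$$
Its mean is at most $(n^\lambda)^2$, so $\|\xi\|_2\le2n'$. By (5), its standard deviation is at most $\alpha n\le n^2$, so $\|W\|_2\le8(n')^2$. Since $E[\xi^4\mid x,y]\le3W^2+W$, we get $\|\xi\|_4\le4n'$.

Lemma 1 now yields
$$\|X_v'\|_2\le(\kappa(1+\gamma)\alpha+5)n'=\alpha n',\qquad \|X_v'\|_4\le(\kappa(1+\gamma)\beta+6\alpha+7)n'=\beta n'.\quad□$$

The next lemma shows that selection cannot exhaust the diversity supplied by mutation. Put $m=m_t=\min\{q_tL,\sqrt L\}$. This quantity is nonincreasing in $t$ and is at least $L^{1/4}$.

**Lemma 3.** *For $1\le t\le T$,*
$$\sigma\ge cm,\qquad \max_k\mu(|x|=k)\le C/\sigma.$$
*For $1\le t<T$, also*
$$qL\le C\sigma^2,\quad\sigma'\le(1+Cq+C/\sigma)\sigma,\quad\|d-2\sigma^2\|_4\le C\sigma,\quad\Pr(d<\sigma^2)\le C\sigma^{-4}.\tag{7}$$

**Proof:**
We prove $\sigma\ge c_1m$ by induction, with $c_1=1/(32\alpha)$. At $t=1$ we have $\sigma^2\ge L/4-1$.

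If the bound holds at $t$, then $\sigma\ge A$ and $n(\mathbf 1)\le2\sigma$. By (3), (6) and Lemma 1,
$$\Big|(\sigma')^2-\sigma^2-q(1-q)\big(L-4(\sigma^\nu)^2\big)\Big|\le2\alpha\sigma+1.\tag{8}$$
The mutation term $q(1-q)(L-4(\sigma^\nu)^2)$ is nonnegative. If $\sigma\ge2c_1m$, it follows that $\sigma'\ge\sigma/2\ge c_1m$. Otherwise $(\sigma^\nu)^2\le2\sigma^2\le L/8$. The mutation term is then at least $m/4\ge2\alpha\sigma+1$, so $\sigma'\ge\sigma$. This completes the induction.

The two cases in the definition of $m$ now give $qL\le C\sigma+Cq\sigma^2$. With (8), this proves the first two bounds in (7). The other two follow from (6) with $v=\mathbf 1$ and from Markov's inequality.

A binomial variable with parameters $(d,1/2)$ has no atom larger than $d^{-1/2}$. Thus $\lambda(|z|=k)\le1/\sigma+C\sigma^{-4}$, and so $\mu'(|x|=k)\le C/\sigma'$. At $t=1$ the atom bound follows from the uniformity of the first $\lambda$. □

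Let $\rho_0(x)=\sum_y\mu(y)\operatorname{sgn}(|y|-|x|)$ be the rank that exact distances would give. It depends only on $|x|$. Put $w=1+\eta\bar D$.

**Lemma 4.** *For $1\le t\le T$, we have $\|\rho-\rho_0\|_4\le Cw/\sigma$ under $\mu$.*

**Proof:**
The signs in the definitions of $\rho$ and $\rho_0$ agree whenever $\big||x|-|y|\big|>\eta|x|$. At most $2\eta|x|+1$ values of $|y|$ remain. By Lemma 3,
$$|\rho(x)-\rho_0(x)|\le C(1+\eta|x|)/\sigma.$$
By Lemma 2, the $L^4$ norm of $|x|$ is at most $\bar D+C\sigma\le C\bar D$. □

### 3.3. Regression on the distance

We now show that a linear function with $\langle v,h\rangle=0$ is hard to predict from the distance. Put
$$J(v)=w\,n(v)+q|v|_1,$$
and let $J'$ be the same quantity at time $t+1$.

**Lemma 5.** *For $1\le t<T$ and all $v$,*
$$G^\lambda(v)\le\kappa G(v)+C\big(|\langle v,h\rangle|+J(v)\big)/\sigma.$$

**Proof:**
Let $|v|_\infty=1$.

*Selection.* Let $\bar X=E_\mu[X_v\mid|x|]$. Let $\phi$ be a function of $|x|$ with $E_\nu\phi=0$ and $E_\nu\phi^2\le1$. Then $E_\mu\phi^2\le1/(1-s)$. Under $\mu$, the variable $X_v-\bar X$ is orthogonal to every function of $|x|$. Therefore
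$$E_\nu[X_v\phi]=E_\nu[\bar X\phi]+sE_\mu[(\rho-\rho_0)(X_v-\bar X)\phi].$$
The first term is at most $\sqrt{1+s}\,G(v)$. To the second, apply Hölder's inequality with exponents $4,4,2$, followed by Lemmas 2 and 4. Taking the supremum over $\phi$ gives
$$G^\nu(v)\le\sqrt{1+s}\,G(v)+Cw\,n(v)/\sigma.\tag{9}$$

For a random variable $F$, write $\|F\|_*=\|E[F\mid|z|]\|_2$. This is a seminorm, and conditioning on more information can only increase it. In (4), write $Y=Y_0+Y_1$ with $Y_0=E[Y\mid|x|,|y|]$. Write $\xi=\xi_1+\xi_2$, where $\xi_1$ collects the positions in $\Delta$. Then
$$G^\lambda(v)\le\|Y_0\|_2+\|Y_1\|_*+\|\xi_1\|_*+\|\xi_2\|_*,\qquad\|Y_0\|_2=G^\nu(v)/\sqrt2.\tag{10}$$
It remains to bound the last three terms.

*The term $Y_1$.* Let $Z_j$ be a binomial $(j,1/2)$ variable minus $j/2$. Let $H(j,k)\le\sqrt2$ be the Euclidean distance between the square roots of the probability functions of $Z_j$ and $Z_k$.

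The likelihood ratio of $Z_{j-2}$ to $Z_j$ at the point $a$ is $(j^2-4a^2)/(j(j-1))$. Its variance under $Z_j$ is $2/(j(j-1))$. This bounds $H(j-2,j)^2$, because $|\sqrt r-1|\le|r-1|$ for $r\ge0$. By the triangle inequality,
$$H(j,k)\le|j-k|/\min\{j,k\}\qquad\text{for positive } j\equiv k \pmod 2.\tag{11}$$

Let $z^\circ$ be the child before mutation. Given $x,y,z^\circ$, the law of $|z|$ depends only on $|z^\circ|$. Hence $\|Y_1\|_*\le\|E[Y_1\mid|z^\circ|]\|_2$. Given the parents, $|z^\circ|$ is distributed as $(|x|+|y|)/2+Z_d$. Denote its probability function by $g$.

Let $(\tilde x,\tilde y)$ be a conditionally independent copy of $(x,y)$ given $(|x|,|y|)$, with corresponding $\tilde d$ and $\tilde g$. Then $d\equiv\tilde d\pmod 2$, and (7) and (11) give
$$\|H(d,\tilde d)\|_4\le\|d-\tilde d\|_4/\sigma^2+C\Pr(d<\sigma^2)^{1/4}\le C/\sigma.$$

Let $E\phi(|z^\circ|)^2\le1$. Given $(|x|,|y|)$, the variable $Y_1$ has mean zero and is independent of $\tilde g$. Thus
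$$E[Y_1\phi(|z^\circ|)]=E\Big[Y_1\sum_k\phi(k)(g(k)-\tilde g(k))\Big].$$
By the Cauchy–Schwarz inequality, the inner sum has absolute value at most
$$H(d,\tilde d)\Big(2\sum_k\phi(k)^2(g(k)+\tilde g(k))\Big)^{1/2}.$$
The second factor has $L^2$ norm at most 2. Hölder's inequality and (6) give
$$\|Y_1\|_*\le2\|Y_1\|_4\|H(d,\tilde d)\|_4\le Cn(v)/\sigma.$$

*The term $\xi_1$.* Condition on $x,y$, on the bits of $z$ outside $\Delta$, and on the number $k$ of ones of $z$ in $\Delta$. The conditional mean of $\xi_1$ is $(k-d/2)v(\Delta)/d$, or zero if $d=0$. Since $|v(\Delta)|\le d$, (6) and (7) give
$$\|\xi_1\|_*^2\le E\Big[\frac{v(\Delta)^2}{4d};\,d>0\Big]\le\frac{E\,v(\Delta)^2}{\sigma^2}+\sigma^2\Pr(d<\sigma^2)\le\frac{C(|\langle v,h\rangle|+n(v))^2}{\sigma^2}.$$

*The term $\xi_2$.* We have $\xi_2=\sum_{i\notin\Delta}\pm v_i(e_i-q)$, where $e_i$ indicates a mutation at position $i$. Fix parents with $d\ge\sigma^2$, and fix $i\notin\Delta$.

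Once the bits outside $\Delta\cup\{i\}$ are revealed, knowing $|z|$ is equivalent to knowing the number $j$ of bits of $z$ in $\Delta\cup\{i\}$ that equal $1-x_i$. Here $j-e_i$ is binomial $(d,1/2)$ and independent of $e_i$. Bayes' rule gives
$$E[e_i\mid j]-q=\frac{q(1-q)(2j-d-1)}{qj+(1-q)(d+1-j)}.$$
For $j\le3(d+1)/4$, the absolute value is at most $4q|2j-d-1|/(d+1)$. Moreover $E(2j-d-1)^2=d+1$. The remaining values of $j$ have probability at most $e^{-cd}\le(q/\sigma)^2$, since $d\ge c\sqrt L$ and $q/\sigma\ge L^{-3/2}$.

Thus $\|E[e_i\mid j]-q\|_2\le5q/\sigma$. Summing over $i$, these parents contribute at most $5q|v|_1/\sigma$ to $\|\xi_2\|_*$. For the other parents, (7) gives
$$E[\xi_2^2;\,d<\sigma^2]\le qL\Pr(d<\sigma^2)\le C/\sigma^2.$$
Hence $\|\xi_2\|_*\le CJ(v)/\sigma$.

Substituting these three bounds and (9) in (10) proves the lemma. □

**Lemma 6.** *For $1\le t\le T$ and all $v$,*
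$$G(v)\le C\big(|\langle v,h\rangle|+J(v)\big)/\sigma.$$

**Proof:**
We construct bounded sequences $a_t,b_t$ such that $\sigma G(v)\le a_t|\langle v,h\rangle|+b_tJ(v)$ for all $v$. Under the uniform distribution, $G(v)=|\sum_iv_i|/(2\sqrt L)$. By Lemma 1 we may take $a_1=1$ and $b_1=3$.

Lemmas 1 and 5 give
$$\sigma G'(v)\le(\kappa a_t+C)|\langle v,h\rangle|+(\kappa b_t+C)J(v).$$
By (3), (6) and Lemma 1, $|\langle v,h\rangle|\le|\langle v,h'\rangle|+CJ(v)$. Also
$$\bar D'\ge(1-q)(\bar D-C\sigma)-1\ge(1-q)(1-C/\sigma)\bar D,$$
because $\bar D\ge\sigma^2$. Together with (7), this shows that the ratios $\sigma'/\sigma$, $w/w'$ and $q_t/q_{t+1}$ are all at most $\theta_t=1+Cq_t+CL^{-1/4}$.

By Lemma 2, $J(v)\le\theta_t(1+\gamma)J'(v)$. We may therefore take
$$a_{t+1}=\theta_t(\kappa a_t+C),\qquad b_{t+1}=\theta_t^2(1+\gamma)(\kappa b_t+Ca_t+C).$$
The numbers $\theta_t$ are bounded, and $\theta_t\le1+\gamma$ once $t$ exceeds a constant. Since $\kappa(1+\gamma)^3<1$, first $a_t$ and then $b_t$ is bounded by a constant. □

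## 4. Optimal Stopping Time

### 4.1. Foundation

The following definition is that of [1].

**Definition 2.** An integer $N$ is an *$\epsilon$-optimal stopping time* if, for every initial population and every $t\ge N$,
$$E\Big[\max_{x\in Q_t}fit(x)\Big]\ge(1-\epsilon)fit(S^*).$$

By elitism and positivity, it suffices that $\Pr(S^*\in Q_N)\ge1-\epsilon$. We prove this stronger statement.

### 4.2. Response to selection

The danger is that errors in the ranking drive some wrong bits close to fixation. The quantity $B=\sum_i u_i^2$ measures this, and the next lemma controls it.

**Lemma 7.** *There are constants $c_2,K_1>0$, depending only on $s$, such that if $\eta^2L\le c_2$, $t<T$ and $q\le L^{-1/2}$, then*
$$B'\le B-q\Big(\frac74B+\sigma^2-K_1m^2-K_1\eta^2L\frac{B^2}{m^2}\Big).$$

**Proof:**
Here $m=qL$. Put $V=\langle u,h\rangle$ and $\delta=u^\nu-u$. Since $h_i\le u_i\le1$,
$$\sigma^4/L\le|h|_2^2\le V\le\sigma^2.$$
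By (1) and Lemmas 2 and 4, every vector $a$ satisfies
$$\big|\langle a,\delta\rangle-sE_\mu[X_a\rho_0]\big|\le Cw\,n(a)/\sigma,\qquad|E_\mu[X_a\rho_0]|\le G(a).\tag{12}$$

If $|a|_2=1$, then $|\langle a,h\rangle|\le\sqrt V$, $n(a)\le C$ and $q|a|_1\le1$. So (12) and Lemma 6 give
$$|\delta|_2\le C(\sqrt V+w)/\sigma.\tag{13}$$

Next write $u=(V/\sigma^2)\mathbf 1+v$, so that $\langle v,h\rangle=0$. We have $|v|_\infty\le1$ and $\sum v_i^2h_i\le\sum u_i^2h_i\le V$. Hence $n(u)$ and $n(v)$ are at most $\sqrt V+A$. Since $m\le C\sigma$,
$$q|v|_1\le q\bar D+mV/\sigma^2\le q\bar D+C\sqrt V.$$
For independent $x,y$ with law $\mu$, symmetry and the atom bound of Lemma 3 give
$$E_\mu[X_{\mathbf 1}\rho_0]=-\tfrac12E\big||x|-|y|\big|\le-c\sigma.$$
Apply (12) to $u$, and Lemma 6 to $v$. This yields
$$\langle u,\delta\rangle\le-cV/\sigma+C\big(w(\sqrt V+1)+q\bar D\big)/\sigma.$$

Now $B^\nu=B+2\langle u,\delta\rangle+|\delta|_2^2$. Use (13), the fact that $\sigma$ is large, and the arithmetic–geometric mean inequality on $w\sqrt V$. We obtain
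$$B^\nu\le B-cV/\sigma+C(w^2+q\bar D)/\sigma.$$
Furthermore,
$$w^2\le2+4\eta^2(\sigma^4+B^2)\le2+4\eta^2LV+4\eta^2B^2.$$
For small $c_2$, the term $4\eta^2LV$ is absorbed by the negative term.

Since $m^4\ge L$ and $\sigma\ge cm$, the remaining terms satisfy
$$\frac V\sigma\ge\frac{q\sigma^3}m,\qquad\frac1\sigma\le Cqm^2\le Cq\sigma^2,\qquad\frac{\eta^2B^2}\sigma\le Cq\,\eta^2L\frac{B^2}{m^2},\qquad\frac{Cq\bar D}\sigma\le\frac q4(\sigma^2+B).$$
Consequently,
$$B^\nu\le(1+q/4)B+q\big(C\sigma^2-c\sigma^3/m+C\eta^2LB^2/m^2\big).$$

By (3) and Lemma 1,
$$B'\le(1-2q)B^\nu+2q(\sigma^\nu)^2+q^2L+2L^{-3}\le(1-2q)B^\nu+Cq\sigma^2.$$
Combine the last two inequalities, using $1/2\le1-2q\le1$. The lemma follows because $(C+1)\sigma^2-c\sigma^3/m$ is at most a constant times $m^2$. □

**Theorem 1.** *There are constants $c_0,C_0>0$, depending only on $s$, with the following property. If $L$ is sufficiently large and $\eta\le c_0/\sqrt L$, then on the event of Lemma 1 some population $Q_t$ with $t\le L^{3/4}$ has $\bar D\le C_0\sqrt L$.*

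**Proof:**
Put $K=\max\{2,4K_1\}$, and choose $c_0$ with $c_0^2\le\min\{c_2,1/(8K_1K)\}$. Let $U_t=B_t/m_t^2$, and let $t_1$ be the first $t$ with $q_t\le L^{-1/2}$. Then $t_1\le2\sqrt L$ and $m_{t_1}^2\ge L/2$, so $U_{t_1}\le2$.

For $t_1\le t<T$ we have $m_t/m_{t+1}=1+q/2$. If $U_t\le K$, Lemma 7 gives
$$U_{t+1}\le\Big(1+\frac q2\Big)^2\Big[\Big(1-\frac{13q}8\Big)U_t-\frac{q\sigma^2}{m^2}+qK_1\Big]\le\Big(1-\frac q2\Big)U_t-\frac{q\sigma^2}{m^2}+\frac{qK}2.$$
By induction $U_t\le K$ throughout, and
$$U_{t+1}\le U_t-\frac{q_t}2\Big(\frac{\bar D_t}{m_t^2}-K\Big).$$

The sum of $q_t$ over $T/2\le t<T$ tends to $2\ln2>1$ as $L$ grows. If $\bar D_t>3Km_t^2$ held for all these $t$, then $U_T$ would be negative. Hence one of them has $\bar D_t\le3Km_t^2\le48K\sqrt L$. □

### 4.3. Upper bound for the stopping time

**Theorem 2.** *For every $s\in(0,1)$ there is a constant $c(s)>0$ with the following property. Let $L\ge2$ and $0<\epsilon<1$, and let the EGA have the parameters of Section 2.3. Put*
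$$N=2L+\left\lceil\frac{11L\ln(2L/\epsilon)}{1-p+p/M}\right\rceil.$$
*For every $\eta$-related function with $\eta\le c(s)/\sqrt L$ and every initial population, $\Pr(S^*\in Q_N)\ge1-\epsilon$. In particular, $N$ is an $\epsilon$-optimal stopping time.*

**Proof:**
Let $j_t=\min_{x\in Q_t}|x|$. If $\eta j<1$, every string at distance $j$ is fitter than every more distant string. So once $\eta j_t<1$, a best string has distance $j_t$, and elitism prevents $j_t$ from increasing.

Take $c(s)<\min\{c_0,1/C_0\}$. For large $L$, Lemma 1 and Theorem 1 show that $\eta j_{2L}<1$ with probability at least $1-\epsilon/2$. For the finitely many other values of $L$, decrease $c(s)$ so that $\eta L<1$. The same event is then certain.

Condition on this event, and let $t\ge2L$, so that $q_t=1/L$. Put $\omega=1-p+p/M$. A best string has $\rho\ge0$, so each parent equals it with probability at least $1/M$. Before mutation, the first child of a pair therefore equals it with probability at least $\omega/M$.

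Mutation corrects exactly one bit of that string, and changes no other, with probability at least $j_t/(eL)$. The $M/2$ pairs are independent, so
$$\Pr(j_{t+1}<j_t\mid Q_t)\ge1-e^{-\omega j_t/(2eL)}\ge\frac{\omega j_t}{11L}.$$
As in multiplicative drift analysis [24], it follows that
$$\Pr(j_N>0)\le Ej_N\le L\Big(1-\frac\omega{11L}\Big)^{N-2L}\le\frac\epsilon2.\quad□$$

**Remarks:**

1. With the least admissible $M$ and $p\le1/2$, the stopping time is $O(L\ln(L/\epsilon))$ and the number of evaluations is $O(L^9\ln^2(L/\epsilon))$. With $p=1$, the number of evaluations is $O(L^{17}\ln^3(L/\epsilon))$.
2. The final stage is the optimistic situation of [1]. Selection and crossover supply the good starting string that is assumed there.
3. The bound on $\Pr(S^*\in Q_N)$ remains valid if an adversary chooses a new $\eta$-related function, with the same optimum, before each iteration.

## 5. Crossover and ε-optimal Stopping Time

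We now show that crossover cannot be dropped, even if the other operators are given much more freedom.

A *mutation-only EGA* chooses, in each iteration, $M$ parents from the current population and one mutation probability $q\in[0,1/2]$. Its choices may be randomized. They may depend on all fitness values seen so far and on its earlier choices, but not otherwise on the bits of the strings. Each parent produces one mutated child, and step 4 of the EGA follows. This covers proportional, ranking, tournament and truncation selection, with any fitness scaling and any mutation schedule in $[0,1/2]$.

The proof follows lines of descent, as in [25], but needs no bound on the selection pressure.

**Theorem 3.** *Let $\ell=\lfloor\eta L/200\rfloor$. There is an $\eta$-related function with the following property. Every mutation-only EGA whose initial strings are all farther than $L/4$ from $S^*$ finds $S^*$ within $N$ iterations with probability at most $3(MN)^2(2/3)^\ell$. For $\epsilon\le1/2$, every $\epsilon$-optimal stopping time $N$ of a mutation-only EGA on this function satisfies*
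$$MN\ge\tfrac13(3/2)^{\ell/2}.$$

**Proof:**
We may assume $\ell\ge1$. Put $a=\lfloor L/4\rfloor$ and $b=a-18\ell$. Call the set $b-2\ell\le|x|\le b+17\ell$ the *plateau*, and the set $b+17\ell<|x|\le a$ the *ridge*. Define
$$fit(x)=\begin{cases}8L&\text{if }x=S^*,\\ 2L-a-\frac12&\text{on the plateau},\\ 2L-|x|&\text{otherwise.}\end{cases}$$
A closer string can fail to be fitter only if both distances lie in $[a-20\ell,a]$. Since $20\ell\le\eta L/10\le\eta(a-20\ell)$, the function is $\eta$-related.

*Mutation estimates.* Let $y$ arise from $x$ by mutation with probability $\tau\le1/2$, where $|x|=j\le L/4$. Then
$$E(3/2)^{j-|y|}=(1+\tau/2)^j(1-\tau/3)^{L-j}\le e^{-\tau L/8},\qquad E(3/2)^{|y|-j}\le e^{\tau L/2}.$$
By Markov's inequality, each of the two inequalities
$$j+\tau L/4-\ell<|y|<j+2\tau L+\ell\tag{14}$$
fails with probability at most $(2/3)^\ell$.

The variable $|y|$ is stochastically increasing in $|x|$. Hence, except with probability $MN(2/3)^\ell$, every child $y$ in the run and its parent $x$ satisfy
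$$|y|>\min\{|x|,a\}-\ell.\tag{15}$$
When (15) holds, the first strings to reach distance at most $a$ lie on the ridge. From then on, the best string is fitter than the plateau.

*Families on the plateau.* Call a child $x$ a *founder* if $b-\ell<|x|<b$ and the preceding population contains a string fitter than the plateau.

For each of the $MN$ births, define an auxiliary run driven by the same random choices as the true run. If that birth gives a founder $x$, then all descendants of $x$ are assigned the plateau fitness, whatever their bits. Otherwise the run is unchanged.

In the auxiliary run, elitism never preserves a member of this family. The algorithm also receives no information about mutations within the family. Condition on $x$ and on all choices of parents and mutation probabilities. A descendant born $k$ iterations after $x$ is then distributed as $x$ mutated once with probability $\tau_k$. Here $1-2\tau_k$ is the product of the factors $1-2q$ over those iterations, so $\tau_k$ is nondecreasing and at most $1/2$.

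By (14), except with probability $2(MN)^2(2/3)^\ell$, all such descendants in all auxiliary runs satisfy
$$b-2\ell+\tau_kL/4<|y|<b+\ell+2\tau_kL.\tag{16}$$
Suppose that (16) holds. While $\tau_kL<8\ell$, the family really is on the plateau, so the auxiliary and true runs agree. At the first $k$ with $\tau_kL\ge8\ell$, the two runs still produce the same children, and all children in the family have $|y|>b$.

*Conclusion.* Suppose that (15) and (16) hold and that $S^*$ is found. In its line of ancestors, take the last step from distance at least $b$ to distance less than $b$. By (15), that step gives a founder. All later members of the line have distance less than $b$, so the line ends while $\tau_kL<8\ell$. Its last member therefore has distance greater than $b-2\ell>0$, a contradiction. This proves the probability bound.

Finally, $fit(S^*)$ is at least four times any other value. For $\epsilon\le1/2$, Definition 2 therefore requires a success probability of at least $1/3$. □

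A uniformly random initial population meets the distance condition except with probability at most $2Me^{-L/8}$. The difficulty is thus not caused by an unusual start.

The last result shows that the range of $\eta$ in Theorem 2 is nearly the largest possible. It uses the standard device of hiding the optimum behind typical answers, as in [26].

**Theorem 4.** *For every randomized algorithm that accesses the function only by evaluating at most $R$ strings, there is an $\eta$-related function on which it evaluates the optimum with probability at most $2Re^{-\eta^2L/18}$.*

**Proof:**
Choose $S^*$ uniformly. Let $fit(x)=3L/2$ on the band $|D(x,S^*)-L/2|\le\eta L/6$, and let $fit(x)=2L-D(x,S^*)$ elsewhere. This function is $\eta$-related, because $(1+\eta/3)/(1-\eta/3)\le1+\eta$.

Fix the random choices of the algorithm, and consider the strings it evaluates when every answer is $3L/2$. They do not depend on $S^*$. By Hoeffding's inequality, each lies outside the band with probability at most $2e^{-\eta^2L/18}$. If none does, the true run evaluates exactly these strings and misses $S^*$. Averaging shows that some fixed $S^*$ satisfies the bound. □

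## 6. Conclusions and Discussion

The optimistic assumption of [1] has been replaced by an approximate relation between fitness and distance, with no condition on the initial population. For a fixed $\epsilon\le1/2$, the results can be summarized as follows.

| Method | When polynomially many evaluations find the optimum of every $\eta$-related function |
|---|---|
| Mutation-only EGA | only if $\eta=O(\ln L/L)$ |
| EGA of Section 2 | whenever $\eta\le c(s)/\sqrt L$ |
| Any algorithm | only if $\eta=O(\sqrt{\ln L/L})$ |

For example, at $\eta=L^{-0.6}$ the EGA with crossover is polynomial, whereas a mutation-only EGA needs $\exp(\Omega(L^{0.4}))$ evaluations. At $\eta=L^{-0.4}$, every algorithm needs $\exp(\Omega(L^{0.2}))$ evaluations.

The proof gives each operator a definite role. Mutation keeps the diversity $\sigma$ at least of order $\min\{q_tL,\sqrt L\}$. Crossover turns this diversity into a spread of distances wide enough for selection to overcome the errors, and it contracts the correlations that selection creates. Elitism completes the search in the region where the ordering is exact.

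The results have several limits. The population size is very large, and no attempt has been made to optimize it or the constant $c(s)$. Theorem 2 does not cover proportional selection, single point crossover, or the deterministic binary tournament $s=1$. The decreasing mutation probability is used in the proof, but has not been shown to be necessary. Theorem 3 does not cover algorithms that retain old strings other than the best one. The gap of order $\sqrt{\ln L}$ between Theorems 2 and 4 also remains open.
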